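# FROM ARIMOTO ENTROPIES TO TOP-k DECISIONS: SHARP DIMENSION-FREE LIMITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a shortlist be sized from a classifier's conditional Rényi entropies? For true posterior scores, recent work shows that per-class score distributions, or the full curve of Petz conditional entropies, confine top-$k$ coverage to an interval of width $1/4$. That work leaves aside Arimoto's entropy, which appears in standard list-decoding bounds and does depend on how scores co-occur.

We prove that the exact Arimoto curve determines every top-$k$ coverage among finitely supported posterior laws. When the class count is unrestricted, this identification is unstable. Consider laws that agree exactly at any prescribed finite set of orders, and arbitrarily closely at all others. Their worst-case coverage gap is positive for every $k\ge2$, and as $k\to\infty$ it equals

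$$1-(\kappa+o(1))\frac{(\log\log k)^2}{\log k},$$

where $\kappa\in[1/\pi,2/\pi]$ is the value of an extremal problem for band-limited functions. We also find the exact limiting shortfall when the second law is allowed $k^{1+y/\log\log k}$ candidates, for fixed $y>0$. Finally, appending such an entropy report to the complete per-class report leaves the large-rank limit $1/4$ unchanged.

## 1 INTRODUCTION

Suppose a classifier hands its $k$ most probable labels to a second stage, and the person choosing $k$ sees only an evaluation summary. The summary is useful for this choice if all distributions consistent with it have similar top-$k$ coverage.

Anonymous (2026) carries out this analysis for per-class score distributions and top-1 accuracy. For posterior scores, the worst-case coverage gap is $1/5$ at $k=2$, never exceeds $1/4$, and tends to $1/4$ as $k$ grows. The same constants apply when the marginals are replaced by all Petz conditional entropies, which record the averages $\mathbb E\sum_iQ_i^\alpha$ of the posterior vector $Q$. Appendix M of that paper expressly makes no claim about Arimoto's entropy, which records $\mathbb E(\sum_iQ_i^\alpha)^{1/\alpha}$.

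There is reason to expect an improvement. The root is taken within each example, so Arimoto's entropy retains some of the association that marginals discard. For instance, the two laws in Figure 3 of Anonymous (2026) have the same per-class report, but their values of $\mathbb E\|Q\|_2$ are about $0.636$ and $0.642$. *How far below one quarter can Arimoto entropies push the ambiguity?* We answer this for large shortlists, allowing arbitrarily many classes, as that paper does.

**Exact curves identify coverage.** Two finitely supported laws with the same Arimoto curve have the same distribution of sorted posterior vectors. Their coverage gap is zero at every rank (Theorem 4.1).

**Nearly exact curves permit a gap approaching one.** Now match any finite set of orders exactly, and all other orders to any positive tolerance. The worst-case gap tends to one as $k$ grows, and we determine the leading term of its distance from one. Making up the lost coverage, to within a fixed allowance, takes $k^{1+\Theta(1/\log\log k)}$ candidates in the worst case. We determine that constant too (Theorem 4.2 and Corollary 4.4). With a per-class report, $O(k)$ candidates suffice.

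**Combining the reports preserves the quarter.** If the two laws must also share every per-class marginal exactly, their worst-case gap still converges to $1/4$ (Theorem 4.3).

## 2 RELATED WORK

**Report-conditioned coverage.** The closest work is Anonymous (2026), whose compatibility framework we adopt. We use its quarter bound (Lemma E.1) and its symmetrization over labels. Our starting pair for Theorem 4.3 adapts its row types $V,X,Z$ (Section E.3). Its proofs rest on the Petz curve being a function of the marginals, which is false for the Arimoto curve.

**Entropy and list error.** The entropy studied here is due to Arimoto (1977). Under a uniform prior, it is a reparametrization of Gallager's function $E_0$. Sason & Verdú (2018, Theorems 8–10) bound list error using one order at a time, and Sakai (2020) gives general Fano inequalities through majorization. Sakai & Iwata (2017) give sharp comparisons between two orders, and Alsan (2013) identifies extremal binary-input channels for $E_0$. Our lower bounds apply to every rule that combines finitely many orders, even if it also receives the whole curve to arbitrarily fine precision.

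**Approximation and duality.** Duality between matched moments and uniform approximation is a standard source of lower bounds (see Wu & Yang, 2016). Polyanskiy et al. (2017) analyze a linear program of this kind using the three-lines theorem. We follow that general strategy. The main new step is an estimate for analytic continuation in the logarithm of the support size (Proposition B.3). It leads to an approximation problem solved by Eremenko & Yuditskii (2007). The classical results from complex analysis used below can be found in Boas (1954) and Ransford (1995).

## 3 PROFILES, MATCHING, AND COVERAGE

A *row* is a finite probability vector, and $u_n$ is the uniform row with $n$ entries. Except when discussing priors or labeled marginals, we identify rows that differ only by ordering and zeros. A *law* is a **finitely supported** distribution $\mu$ of a row $Q$. Drawing the label from $Q$ makes $Q$ its true posterior.

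Let $F_k(q)$ be the sum of the $k$ largest entries of $q$. Top-$k$ coverage is $R_k(\mu)=\mathbb E_\mu F_k(Q)$. The *Arimoto profile* is

$$H_\alpha(\mu)=\frac{\alpha}{1-\alpha}\log\mathbb E_\mu\|Q\|_\alpha,\qquad 0\le\alpha\le\infty,$$

with natural logarithms and limiting values at $0,1,\infty$. Thus $H_0$ is the logarithm of the largest support size, $H_1$ is Shannon conditional entropy, and $H_\infty=-\log R_1$.

**Matched laws.** Fix $\varepsilon>0$ and a finite set $\mathcal A\subset[0,\infty]$ containing $\infty$. Two laws are *$(\mathcal A,\varepsilon)$-matched* if they have the same number of classes, both have uniform prior, and

$$H_\alpha(\mu)=H_\alpha(\nu)\quad(\alpha\in\mathcal A),\qquad \sup_{0\le\alpha\le\infty}|H_\alpha(\mu)-H_\alpha(\nu)|\le\varepsilon.$$

In particular, their top-1 accuracies agree. For $k\le K$, define

$$D(k,K)=\inf_{\mathcal A,\varepsilon}\ \sup_{(\mathcal A,\varepsilon)\text{-matched }\mu,\nu}\big(R_k(\mu)-R_K(\nu)\big),\qquad D_k=D(k,k).$$

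The supremum allows every finite class count. Define $D^{\rm cls}(k,K)$ and $D_k^{\rm cls}$ in the same way, additionally requiring $\mathrm{Law}_\mu(Q_i)=\mathrm{Law}_\nu(Q_i)$ for every class $i$.

**Two extremal quantities.** Let $\mathcal B$ be the set of entire functions of exponential type at most $2/\pi$ that are real and bounded on $\mathbb R$. Put

$$\kappa=\sup\{-G'(0):G\in\mathcal B,\ \ 0\le-G(\zeta)\operatorname{sgn}\zeta\le1\text{ on }\mathbb R\}.\tag{1}$$

Bernstein's inequality gives $\kappa\le2/\pi$. The function $-(1-\cos x)/x$, with $x=2\zeta/\pi$, gives $\kappa\ge1/\pi$.

Let $\mathcal L(A)$ be the least uniform error in approximating $\operatorname{sgn}x$ on $|x|\ge A$ by an entire function of exponential type at most one. We use the following facts from Eremenko & Yuditskii (2007, Theorems 2 and 3).

- The map $\mathcal L:(0,\infty)\to(0,1)$ is a continuous decreasing bijection.
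- The error is attained by a real odd function that increases from $\mathcal L(A)-1$ to $1-\mathcal L(A)$ on $[-A,A]$.
- As $A\to\infty$, $\mathcal L(A)\sim\sqrt{2/(\pi A)}\,e^{-A}$.

## 4 SHARP LIMITS FOR ENTROPY REPORTS

**Theorem 4.1 (Exact identification).** *Suppose two finitely supported laws have equal $H_\alpha$ on a set of orders with an accumulation point in $(0,\infty)$. Then their sorted rows have the same distribution, so all their top-$k$ coverages agree.*

**Theorem 4.2 (Ambiguity at arbitrarily fine precision).** *With the class count unrestricted, the following hold.*

***(i) Instability at every nontrivial rank.*** *For every $k\ge2$, $D_k>0$.*

***(ii) Sharp large-rank gap.*** *As $k\to\infty$,*

$$D_k=1-(\kappa+o(1))\frac{(\log\log k)^2}{\log k}.$$

***(iii) Limiting value of extra candidates.*** *Fix $y\in(0,\infty)$, and let $K=K(k)$ satisfy*

$$\frac{\log K}{\log k}=1+\frac{y+o(1)}{\log\log k}.$$

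*Then $D(k,K)\to\mathcal L(y/\pi)$. The limit is the same if $\mathcal A$ and $\varepsilon$ are held fixed in place of the infimum.*

By the last statement, a tolerance of one nat already gives the best possible limiting guarantee in (iii).

**Theorem 4.3 (The quarter survives enrichment).** *With the class count unrestricted, $\lim_{k\to\infty}D_k^{\rm cls}=1/4$.*

**Why the gap is large.** By duality, a coverage guarantee yields a linear combination of the functions $q\mapsto\|q\|_\alpha$ that is bounded over all rows. Its values on $u_n$ extend to an entire function of $\log n$. Testing it on rows $(1,x,\dots,x)$, suitably normalized, shows that this function grows at most almost linearly in sectors of the right half-plane. After rescaling near $n=k$, it is therefore asymptotically band-limited. It cannot follow the much faster drop of $F_k(u_n)=\min(1,k/n)$.

**Matching certificates.** Near $\alpha=1$, the norm $\|q\|_\alpha$ is close to the separable sum $\sum_iq_i^\alpha$. Combining such orders approximates every function in $\mathcal B$ on the same scale. Both arguments give the bandwidth $2/\pi$, which is why the constants agree.

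### 4.1 From Coverage Gaps to Candidate Budgets

**Corollary 4.4 (Worst-case budget inflation).** *For fixed $\gamma\in(0,1)$, the least $K\ge k$ with $D(k,K)\le\gamma$ satisfies*

$$K=k^{\,1+(\pi\mathcal L^{-1}(\gamma)+o(1))/\log\log k}\qquad(k\to\infty).$$

*Proof.* The gap is nonincreasing in $K$. Apply Theorem 4.2(iii) with $y$ on either side of $\pi\mathcal L^{-1}(\gamma)$. □

For comparison, let $J(q)=\sum_i(q_i-\frac1{4K})_+$. Then $F_k\le J+k/(4K)$, while Lemma E.1 of Anonymous (2026) gives $J\le F_K$. Equal marginals therefore imply $R_k(\mu)-R_K(\nu)\le k/(4K)$, so $K\ge k/(4\gamma)$ suffices.

The same bound holds if Petz entropies replace Arimoto entropies in the definition of $D$. Indeed, Weierstrass approximation of $(1-\frac1{4Kx})_+$ approximates $J$ by combinations of power sums, uniformly over all rows. The contrast thus comes from the choice of entropy, and not from allowing a tolerance.

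## 5 CONCLUSION

An exact Arimoto profile identifies coverage among finitely supported laws. Over unrestricted class counts, an arbitrarily accurate profile permits a gap tending to one, and it does not improve the limiting quarter for per-class reports.

Our matched pairs are obtained by a separation argument, with no bound on their class counts. The results therefore do not quantify ambiguity at a prescribed class count. We have not evaluated $D_2$ or found a closed form for $\kappa$. Whether Theorem 4.1 extends to infinitely supported laws on a fixed simplex also remains open.

## APPENDIX NAVIGATION

| Claim | Proof |
|---|---|
| Theorem 4.1 | Section A |
| Lower bounds on the gaps in Theorem 4.2 | Sections B–D |
| Upper bounds on the gaps in Theorem 4.2 | Section E |
| Theorem 4.3 | Section F, using Sections B and C |

**Notation.** Write

$$\theta=1/\alpha,\qquad \rho=1-\theta,\qquad t=\alpha-1,\qquad \ell=\log k,\qquad \lambda=\log\ell.$$

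For a nonnegative vector $v$, let $[v]$ be the function $\theta\mapsto\|v\|_{1/\theta}$. For a finitely supported signed measure $m$ on rows, let $[m]=\int[q]\,dm$, and let $|m|$ be its total variation. The product $q\otimes q'=(q_iq'_j)_{i,j}$ extends bilinearly to measures, and

$$[m\otimes m']=[m][m'],\qquad [u_n]=n^{-\rho},\qquad [\mu]=e^{-\rho H_\alpha(\mu)}.$$

Formulas at $\theta=0$, and quotients by $\rho$ at $\theta=1$, are read by continuity. Positive constants $c,C$ may change between occurrences.

## A EXACT IDENTIFICATION

We use a monodromy argument to show that the functions $\alpha\mapsto\|q\|_\alpha$ of distinct rows are linearly independent on $(0,\infty)$. Since they are real analytic, this proves Theorem 4.1.

Suppose otherwise, and take a relation with the fewest terms:

$$\sum_jc_jZ_j(\alpha)^{1/\alpha}=0,\qquad c_j\ne0,\qquad Z_j(\alpha)=\sum_{i:q_{ji}>0}q_{ji}^\alpha.$$

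Each $Z_j$ is entire, has exponential type, and is positive on $\mathbb R$.

Let $z$ be a zero of some $Z_j$, and let $n_j\ge0$ be the order of $Z_j$ at $z$. Choose a loop based on the positive axis that avoids $0$ and all zeros, winds once around $z$, and winds around no other zero. Continuing the relation $r$ times along this loop gives

$$\sum_jc_je^{2\pi i rn_j/\alpha}Z_j(\alpha)^{1/\alpha}=0\qquad(\alpha>0,\ r=0,1,\dots).$$

For irrational $\alpha$, distinct orders $n_j$ give distinct numbers $e^{2\pi in_j/\alpha}$. By the Vandermonde determinant, the terms with any one order sum to zero. Continuity extends this to all $\alpha>0$, so minimality forces all $n_j$ to be equal.

Thus the $Z_j$ have the same zeros with multiplicity. Hadamard factorization, positivity, and $Z_j(1)=1$ give $Z_j=Z_1e^{a_j(1-\alpha)}$ with real $a_j$. Distinct rows have distinct $Z_j$, so the $a_j$ are distinct. The relation becomes $\sum_jc_je^{a_j(\theta-1)}=0$, contradicting linear independence of exponentials. □

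## B THE COST OF A PROFILE

Call a finite complex Borel measure $w$ on $0\le\theta\le1$ *admissible* if $|\int[q]\,dw|\le1$ for every row $q$. The *cost* of a bounded Borel function $g$ on $[0,1]$ is

$$\|g\|_*=\sup_{w\text{ admissible}}\Big|\int g\,dw\Big|\in[0,\infty].$$

Homogeneity gives $\|[v]\|_*\le\sum_iv_i$. Point masses are admissible, so $\sup|g|\le\|g\|_*$. Fubini's theorem therefore extends the triangle inequality to series and integrals.

Finite costs are also submultiplicative. If $w$ is admissible, so is $[q]w$. Hence $hw/\|h\|_*$ is admissible when $0<\|h\|_*<\infty$, and $\|gh\|_*\le\|g\|_*\|h\|_*$.

### B.1 Exponentials and power series

**Lemma B.1.** *Put $\phi_s=\theta e^{-ts}$ and $\omega(s)=1+14/s^2$. Then $\|\theta^i\phi_s\|_*\le68\,\omega(s)$ for all $s>0$ and integers $i\ge0$.*

*Proof.* Fix an admissible $w$, and set $M=\sup_{s>0}|\int\phi_s\,dw|/\omega(s)$. This is finite because $|\phi_s|\le1$. Since $\theta\phi_s=\int_0^\infty\phi_{s+x}e^{-x}dx$ and $\omega$ decreases, induction gives

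$$\Big|\int\theta^i\phi_s\,dw\Big|\le M\omega(s).$$

For $0<\beta<1$, the binomial series reads

$$(1+\beta e^{-ts})^\theta=1+\sum_{j\ge1}\beta^jb_j(\theta)\phi_{js},\qquad b_j(\theta)=\frac{(\theta-1)\cdots(\theta-j+1)}{j!}.\tag{2}$$

Here $b_1=1$, and the absolute coefficients of each $b_j$ sum to $|b_j(-1)|=1$.

Choose $n=\max(1,\lfloor e^s/4\rfloor)$ and $\beta=ne^{-s}\in[1/8,1)$. The left side of (2) is $[(1,e^{-s},\dots,e^{-s})]$, with $n$ small entries, and has cost at most $1+\beta$. Isolating the term $j=1$ gives

$$\Big|\int\phi_s\,dw\Big|\le17+M\sum_{j\ge2}\beta^{j-1}\omega(js).$$

If $s\ge\log4$, then $\beta\le1/4$ and the sum is at most $\omega(s)/3$. Otherwise $\beta=e^{-s}$, and the sum is at most

$$\frac1s+\frac{14(\pi^2/6-1)}{s^2}\le\frac{10.5}{s^2}\le\frac34\omega(s).$$

Thus $M\le17+\frac34M$. □

Substituting the lemma back into (2) gives

$$\|(1+\beta e^{-ts})^\theta-1\|_*\le C\beta\qquad(0<\beta\le\tfrac12,\ s\ge\log2).\tag{3}$$

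**Lemma B.2.** *There is a constant $C_0$ such that $\|\sum_ja_j\theta^j\|_*\le C_0\sum_j|a_j|$. Moreover,*

$$\|\rho e^{-\rho z}\|_*\le2C_0e^{|z|-\Re z}\quad(z\in\mathbb C),\qquad \lim_{n\to\infty}\|\rho n^{-\rho}\|_*=0.\tag{4}$$

*Proof.* For $j\ge4$,

$$\theta^j=\int_0^\infty\phi_s\frac{s^{j-2}e^{-s}}{(j-2)!}\,ds,$$

so $\|\theta^j\|_*\le68\cdot8$. Since $n^\theta$ has cost at most $n$, its cubic Taylor polynomial has finite cost. For $n=1,2,3,4$, these polynomials span all cubics, by the Vandermonde determinant. Hence $C_0=\sup_j\|\theta^j\|_*<\infty$.

The first bound in (4) follows by expanding $(1-\theta)e^{-z}e^{z\theta}$. For real $z>0$, its coefficients are successive differences of Poisson probabilities. By unimodality their absolute sum is $2\max_je^{-z}z^j/j!$, which tends to zero. □

### B.2 Complex support sizes

**Proposition B.3 (Sector estimate).** *For all $Y,\epsilon>0$,*

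$$\|\rho e^{-\rho z}\|_*\le C_{Y,\epsilon}(1+|z|)^\epsilon\qquad\text{whenever }|\Im z|\le Y\Re z.$$

*Proof.* **Step 1: a Mellin identity.** For an integer $b\ge8$ and $v>0$, set $\Lambda=\log b$ and

$$T_v=\big(1+b(v/b)^\alpha\big)^\theta-1-vb^{-\rho}.$$

We claim that for $0<\Re\xi<1$,

$$\rho e^{-\rho\xi\Lambda}=U_\xi\int_0^\infty T_vv^{-\xi-1}dv,\qquad U_\xi=-\frac{\xi(1-\xi)\Gamma(2-\theta)}{\Gamma(1-\xi\theta)\Gamma(1-(1-\xi)\theta)}.\tag{5}$$

For $0<\theta<1$, substitute $u=b(v/b)^\alpha$ and write $\sigma=\xi\theta$. The integral becomes $\theta b^{-\xi\rho}$ times

$$\begin{aligned}\int_0^\infty\big((1+u)^\theta-1-u^\theta\big)u^{-\sigma-1}du
&=\frac\theta\sigma\int_0^\infty\Big(\big(\tfrac u{1+u}\big)^{\rho}-1\Big)u^{\theta-\sigma-1}du\\
&=-\frac{\theta\rho}{\sigma(\theta-\sigma)}\int_0^\infty u^{-\sigma}(1+u)^{\theta-2}du.\end{aligned}$$

Both integrations by parts have vanishing boundary terms because $0<\Re\sigma<\theta$. The last integral is $\Gamma(1-\sigma)\Gamma(1-\theta+\sigma)/\Gamma(2-\theta)$, which proves (5). At $\theta=1$ both sides vanish. At $\theta=0$, integrate $T_v=-\min(1,v/b)$ directly.

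**Step 2: costs of the factors.** The function $U_\xi$ is holomorphic in $|\theta|<2$. Cauchy's estimates on $|\theta|=3/2$ and Lemma B.2 bound its cost uniformly for bounded $\xi$. We also have, uniformly in $b$,

$$\|T_v\|_*\le Cv\quad(v\le2b),\qquad \|T_v\|_*\le C\quad(v\ge2b).$$

For $v\le1/2$, use (3) with $\beta=v$ and $s=\log(b/v)$. For $1/2\le v\le2b$, the three terms of $T_v$ cost at most $1+v$, $1$, and $v$. For $v\ge2b$, apply (3) to

$$T_v=vb^{-\rho}\big((1+v^{-1}e^{-ts})^\theta-1\big)-1,\qquad s=\log(v/b).$$

Split the right side of the identity in (5) at $v=1$, writing it as $J_-(\xi)+J_+(\xi)$. The part $J_+$ over $v>1$ is holomorphic throughout $\Re\xi>0$. On each rectangle $1/2\le\Re\xi\le2$, $|\Im\xi|\le Y$,

$$\|J_-(\xi)\|_*\le\frac{C_Y}{1-\Re\xi}\quad(\Re\xi<1),\qquad \|J_+(\xi)\|_*\le C_Y\Big(1+\int_1^{2b}v^{-\Re\xi}dv\Big).\tag{6}$$

**Step 3: a linear bound.** Given $z$ in the sector with $\Re z\ge2$, choose $b$ with $1\le\Lambda-\Re z\le2$, and put $\xi=z/\Lambda$. Both bounds in (6) are then at most $C_Y\Lambda$. Using (4) for bounded $z$, we obtain

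$$\|\rho e^{-\rho z}\|_*\le C_Y(1+|z|)\tag{7}$$

in every such sector.

It follows that $\|J_+(\xi)\|_*\le C_Y\Lambda$ on the whole rectangle, for every $b\ge8$. For $\Re\xi\ge1-2/\Lambda$, this is (6). Elsewhere, write $J_+=\rho e^{-\rho\xi\Lambda}-J_-$ and use (6), together with (7) for $2Y$.

**Step 4: interpolation.** Let $\epsilon\le1/12$, $1-2\epsilon\le\Re\xi\le1-\epsilon$, and $|\Im\xi|\le Y$. Consider the left half-disc of radius $1/2$ centered at $1+\epsilon+i\Im\xi$. The cost of $J_+$ is at most $C_Y/\epsilon$ on its diameter and at most $C_Y\Lambda$ on its arc.

The harmonic measure of the arc at $\xi$ is at most $\frac4\pi\arctan(6\epsilon)\le8\epsilon$. Apply the two-constants theorem to $\int J_+\,dw$ for each admissible $w$. Adding the bound for $J_-$ gives

$$\|\rho e^{-\rho\xi\Lambda}\|_*\le C_{Y,\epsilon}\Lambda^{8\epsilon}.$$

Every sufficiently large $z$ in the sector equals $\xi\Lambda$ for some such $\xi$ and $b$, with $\Lambda\le2|z|$. Use (4) for bounded $z$, and rename $\epsilon$. □

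## C MATCHED LAWS AND DUALITY

Let $V_0$ be the space of finitely supported real signed measures on rows with total mass zero. Let $V_1\subset V_0$ consist of those whose pooled measure $\int\sum_{i:q_i>0}\delta_{q_i}\,dm$ vanishes. Both spaces are preserved by tensoring with any finitely supported signed measure. Write $D_{V_0}=D$ and $D_{V_1}=D^{\rm cls}$.

For $m\in V_0$, the function $[m]/\rho$ is continuous on $[0,\infty)$. If $m=\mu-\nu$ and $0<\alpha\le\infty$, it vanishes at $1/\alpha$ exactly when $H_\alpha(\mu)=H_\alpha(\nu)$.

**Lemma C.1 (Realization).** *Let $V\in\{V_0,V_1\}$. Suppose laws $\mu_j,\nu_j$ satisfy $\mu_j-\nu_j\in V$ and $\epsilon_j:=\max_{[0,1]}|[\mu_j-\nu_j]/\rho|\to0$. Then*

$$D_V(k,K)\ge\limsup_j\big(R_k(\mu_j)-R_K(\nu_j)\big).$$

*Proof.* Fix $\mathcal A$ and $\varepsilon$. To *correct* a pair by $m'\in V$, add the positive part of $m'$ to the first law and its negative part to the second. Then divide both by $1+|m'|/2$. Each coverage changes by at most $|m'|/2$. Below, $m$ denotes the current difference of the laws.

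**Exact orders at least one.** Evaluation of $[m]/\rho$ at these finitely many orders is a linear map from $V$ to a finite-dimensional space. Fix a linear right inverse on its range. It supplies a correction that cancels the values, with both $|m'|$ and $\max_{[0,1]}|[m']/\rho|$ of order $O(\epsilon_j)$.

**Exact orders between zero and one.** Let $\theta_1,\dots,\theta_r>1$ be their reciprocals. Polynomial interpolation in $2^{-\rho}$ gives signed measures $p_i$ on $u_1,u_2,u_4,\dots$ with $[p_i](\theta_{i'})=\mathbf 1\{i=i'\}$. Correct by

$$-\sum_in^{1-\theta_i}\,m\otimes p_i\otimes u_n.$$

This multiplies $[m]$ by a factor vanishing at every $\theta_i$. As $n\to\infty$, that factor tends uniformly to one on $[0,1]$, and the total variation of the correction tends to zero. Take $n$ large for each $j$.

**All remaining orders.** Fix a small $\eta>0$. Multiply each law by $1-2\eta$ and add $\eta\delta_{u_1}+\eta\delta_{u_N}$. The resulting entropies differ by at most

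$$\frac{|[m]|}{|\rho|\,\eta(1+N^{\theta-1})}.$$

For large $j$, we have $|[m]/\rho|<\varepsilon\eta$ on $[0,1]$, hence on $[0,\theta_*]$ for some $\theta_*>1$. For $\theta\ge\theta_*$, we have $|[m]|\le N_0^{\theta-1}$, where $N_0$ bounds the support sizes before this step. A sufficiently large $N\ge N_0$ therefore gives tolerance $\varepsilon$ at all positive orders. Both laws now have $H_0=\log N$, and the earlier equalities persist.

**Labels.** Pad all rows to length $N$ and average over cyclic shifts. Both priors become uniform. If $V=V_1$, the labeled marginals also agree. Let $j\to\infty$ and then $\eta\to0$. □

**Lemma C.2 (Separation).** *If $\gamma>D_V(k,K)$, there is a finite real Borel measure $w$ on $[0,1]$ such that*

$$R_k(\mu)-R_K(\nu)-\int\frac{[\mu-\nu]}\rho\,dw\le\gamma\qquad\text{whenever }\mu-\nu\in V.\tag{8}$$

*Proof.* Consider the convex subset of $C[0,1]\times\mathbb R$ formed by the points $([\mu-\nu]/\rho,r)$ with $\mu-\nu\in V$ and $r\le R_k(\mu)-R_K(\nu)$. Taking $\mu=\nu=\delta_{u_1}$ shows that it contains $(0,0)$. By Lemma C.1, $\gamma>0$ and $(0,\gamma)$ lies outside its closure.

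Hahn–Banach separation gives a functional $(h,r)\mapsto ar-\int h\,dw$ that is less than $a\gamma$ on this set. Its value at $(0,0)$ shows that $a>0$. Divide by $a$. □

## D LOWER BOUNDS ON THE GAPS

**Lemma D.1.** *If $D(k,K)<\gamma\le2$, there is an entire function $\psi$, real on $\mathbb R$, such that*

$$\min(1,k/n)-\gamma\le\psi(\log n)\le\min(1,K/n)\quad(n\ge1),\qquad |\psi'(z)|\le3\|\rho e^{-\rho z}\|_*.\tag{9}$$

*Proof.* Apply (8), with $V=V_0$, to pairs of point masses. For a suitable constant $a$, the function $f(q)=a+\int([q]-1)\rho^{-1}dw$ satisfies $F_k-\gamma\le f\le F_K$. In particular, $-2\le f\le1$. Set

$$\psi(z)=a+\int\frac{e^{-\rho z}-1}\rho\,dw.$$

Then $\psi(\log n)=f(u_n)$, which gives the first assertion. Dividing by $\log n$ and using dominated convergence shows that $w$ has no atom at $\rho=0$.

The measure $(1-n^{-\rho})\rho^{-1}w$ integrates $[q]$ to $f(q)-f(q\otimes u_n)$, so one third of it is admissible. Therefore

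$$\Big|\int e^{-\rho z}(1-n^{-\rho})\,dw\Big|\le3\|\rho e^{-\rho z}\|_*.$$

As $n\to\infty$, the integral tends to $-\psi'(z)$. □

By (4) and Proposition B.3, these functions obey bounds independent of $k,K,\gamma$:

$$\begin{gathered}|\psi(z)|\le Ce^{2|z|}\quad(z\in\mathbb C),\qquad |\psi(x)|\le C\quad(x\ge0),\\ |\psi(z)|\le C_{Y,\epsilon}(1+|z|)^{1+\epsilon}\quad(|\Im z|\le Y\Re z).\end{gathered}\tag{10}$$

For the real-axis bound, integrate $\psi'$ from the nearest point $\log n$. For the other two, integrate from zero.

**Lemma D.2 (Band-limited limits).** *Let $\psi_k$ satisfy (10), with $k\to\infty$. Every subsequence of $G_k(\zeta)=\psi_k(\ell e^{\zeta/\lambda})$ has a further subsequence converging locally uniformly on $\mathbb C$. If the $\psi_k$ are real on $\mathbb R$, the limit belongs to $\mathcal B$.*

*Proof.* Fix $0<\varphi<\pi/2$ and $\epsilon>0$. The function $\psi_k(\ell e^\sigma)e^{-\sigma^2}$ is bounded by $C$ on $\mathbb R$, and by $C_{\varphi,\epsilon}\ell^{1+\epsilon}$ on $|\Im\sigma|\le\varphi$. The three-lines theorem at $\sigma=\zeta/\lambda$ gives, locally uniformly,

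$$|G_k(\zeta)|\le(C+o(1))e^{(1+\epsilon)|\Im\zeta|/\varphi}.$$

Montel's theorem supplies a limit $G$. Letting $\epsilon\downarrow0$ and $\varphi\uparrow\pi/2$ gives $|G(\zeta)|\le Ce^{(2/\pi)|\Im\zeta|}$. □

**Proof of Theorem 4.2(i).** Suppose $D_k=0$. Let $\gamma\downarrow0$ in Lemma D.1. By (10) and Montel's theorem, there is a function $\psi$ of exponential type with $\psi(\log n)=\min(1,k/n)$ for every $n$.

The function $\psi(z)-ke^{-z}$ vanishes at every $\log n$ with $n\ge k$. A nonzero function of exponential type has only $O(r)$ zeros in $|z|\le r$, by Jensen's formula. Hence $\psi(z)=ke^{-z}$. Since $\psi(0)=1$, this forces $k=1$. □

**Lower bounds in (ii) and (iii).** In case (ii), take $K=k$ and $y=0$. Apply Lemma D.1 with $\gamma_k=D(k,K)+1/k$. From any subsequence, extract one along which $\gamma_k\to\gamma\le1$ and $G_k\to G\in\mathcal B$.

For fixed real $\zeta$, use $n=\lfloor\exp(\ell e^{\zeta/\lambda})\rfloor$ in (9). Then $\psi_k(\log n)\to G(\zeta)$. We have $n\le k$ if $\zeta<0$, and $K/n\to0$ if $\zeta>y$. Thus, by continuity,

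$$1-\gamma\le G\le1\ \text{ on }(-\infty,0],\qquad -\gamma\le G\le0\ \text{ on }[y,\infty).\tag{11}$$

For (iii), the function

$$g(x)=1-\gamma-2G(y/2+\pi x/2)\tag{12}$$

has type at most one and approximates $\operatorname{sgn}x$ within $\gamma$ on $|x|\ge y/\pi$. Hence $\liminf D(k,K)\ge\mathcal L(y/\pi)$.

For (ii), (11) makes $G$ feasible in (1). The integer $n=\lceil k\ell\rceil$ corresponds to $\zeta_k=\lambda\log((\log n)/\ell)\sim\lambda^2/\ell$. By (9) and locally uniform convergence of derivatives,

$$1-\gamma_k-\frac1\ell\le G_k(0)-G_k(\zeta_k)=(-G'(0)+o(1))\frac{\lambda^2}\ell.$$

Consequently $\limsup(1-D_k)\ell/\lambda^2\le\kappa$. □

## E MATCHING CERTIFICATES

Fix $G\in\mathcal B$, $a\in\mathbb R$, and $0<\delta<1/2$. Constants may depend on these choices unless stated otherwise. For $S\ge0$, define

$$\zeta=(1-\delta)\lambda\log\frac{S+\delta}{1+\delta},\qquad \chi(\zeta)=\Big(\frac{\sin(\zeta/\lambda^2)}{\zeta/\lambda^2}\Big)^2,\qquad \Psi(S)=a+(G(\zeta)-a)\chi(\zeta).$$

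Note that $\zeta\ge-C\lambda$ and $0\le1-\chi\le\min(1,\zeta^2/\lambda^4)$. Given a row $q$, draw a label $X\sim q$ and put $S=\ell^{-1}\log(1/q_X)$. Unsubscripted expectations and probabilities refer to this draw.

**Lemma E.1.** *For large $k$, there is a real function $f$ on rows such that, for all rows $q$ and laws $\mu,\nu$,*

$$|f(q)-\mathbb E\Psi(S)|\le\ell^{-\delta/2}\,\mathbb E\min(1,|S-1|),\tag{13}$$

$$|\mathbb E_\mu f-\mathbb E_\nu f|\le\ell^{-\delta/2}\sup_{\alpha>1}|H_\alpha(\mu)-H_\alpha(\nu)|.\tag{14}$$

*Proof.* The function $(G-a)\chi$ has type at most $2/\pi+2/\lambda^2$ and $L^1(\mathbb R)$ norm $O(\lambda^2)$. By the Paley–Wiener theorem, it is an integral of $e^{-i\xi\zeta}$ over $|\xi|\le2/\pi+2/\lambda^2$, with density bounded by $O(\lambda^2)$.

Writing $\tau=(1-\delta)\lambda\xi$, we have

$$e^{-i\xi\zeta}-1=\frac{(1+\delta)^{i\tau}}{\Gamma(i\tau)}\int_0^\infty x^{i\tau-1}e^{-\delta x}(e^{-xS}-e^{-x})\,dx.$$

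Indeed, both sides vanish at $S=1$ and have the same derivative in $S$. Since $|\Gamma(i\tau)|^{-2}=\tau\sinh(\pi\tau)/\pi$, integrating over $\xi$ and taking real parts gives

$$\Psi(S)=\Psi(1)+\int_0^\infty(e^{-xS}-e^{-x})W(x)\frac{dx}x,\qquad |W(x)|\le\ell^{1-\delta+o(1)}e^{-\delta x},\tag{15}$$

uniformly in $x$.

For each $x>0$, use the order $\alpha=1+x/\ell$, so that $\rho/\theta=x/\ell$. Put $M=\mathbb Ee^{-xS}=\sum_iq_i^\alpha\le1$, and define

$$B_x(q)=\frac{e^{-x\rho}}\theta\big(\|q\|_\alpha-e^{-x\theta}\big)=\int_{e^{-x}}^M(ue^x)^{-\rho}du,$$

$$f(q)=\Psi(1)+\int_0^\infty B_x(q)W(x)\frac{dx}x.$$

If $M\ge e^{-x}$, the integrand defining $B_x$ differs from one by at most $\rho x$. If $M<e^{-x}$, the mean of the decreasing function $(ue^x)^{-\rho}-1$ on $[M,e^{-x}]$ is at most its mean on $[0,e^{-x}]$, which is $\rho/\theta$. In both cases,

$$|B_x(q)-(M-e^{-x})|\le\frac{x(1+x)}\ell|M-e^{-x}|\le\frac{x(1+x)^2}\ell\,\mathbb E\min(1,|S-1|).$$

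Together with (15), this proves (13).

Entropies are nonnegative, so $|[\mu]-[\nu]|\le\rho|H_\alpha(\mu)-H_\alpha(\nu)|$. The expectations of $B_x$ therefore differ by at most $x/\ell$ times the entropy difference. Integrating against $|W(x)|\,dx/x$ proves (14). □

**Upper bound in (iii).** Put $\gamma=\mathcal L(y/\pi)$. Substituting the Eremenko–Yuditskii extremal for $g$ in (12) gives $G\in\mathcal B$ with

$$\mathbf 1\{\zeta\le0\}-\gamma\le G(\zeta)\le\mathbf 1\{\zeta<y\}.$$

Bernstein's inequality gives $|G'|\le1$ on $\mathbb R$. Take $a=0$, so $-\gamma\le\Psi\le1$.

If $q_X<1/K$, then $\zeta\ge y(1-2\delta)-o(1)$, and hence $\Psi\le2\delta y+o(1)$. If $q_X\ge1/(k\ell)$, then $-C\lambda\le\zeta\le o(1)$, and hence $\Psi\ge1-\gamma-o(1)$. Also,

$$\Pr\{q_X\ge1/K\}\le F_K(q),\qquad \Pr\{q_X\ge1/(k\ell)\}\ge F_k(q)-1/\ell.$$

Thus (13) gives, uniformly over rows,

$$F_k-\gamma-o(1)\le f\le F_K+2\delta y+o(1).$$

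By (14), pairs matched to any fixed tolerance have gap at most $\gamma+2\delta y+o(1)$. Let $\delta\downarrow0$. With Section D, this proves both assertions in (iii). □

**Upper bound in (ii).** Take $G_0$ feasible in (1). Use $a=-1/2$ and

$$G(\zeta)=(1-2\delta)G_0(\zeta)-\frac{2\delta}\pi\int_0^{\zeta/\pi}\frac{\sin^2u}{u^2}\,du,\qquad \kappa'=-G'(0)>0.$$

Then $G\in\mathcal B$ and $c\min(1,|\zeta|)\le-G(\zeta)\operatorname{sgn}\zeta\le1-\delta$.

The value $\Psi$ is a convex combination of $G(\zeta)$ and $-1/2$. On the range $-C\lambda\le\zeta<0$, it differs from $G(\zeta)$ by $o(\min(1,|\zeta|))$. Consequently, uniformly for large $k$,

$$c\min(1,|\zeta|)\le-\Psi\operatorname{sgn}\zeta\le\min(1-\delta,C|\zeta|),\qquad \Psi=-\kappa'\zeta+O(\zeta^2).\tag{16}$$

For large $k$, we also have $\min(1,|S-1|)\le\min(1,|\zeta|)$. The error in (13) is therefore at most $\eta\,\mathbb E|\Psi|$, where $\eta=o(1)$. In terms of positive and negative parts,

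$$-(1+\eta)\mathbb E\Psi_-\le f\le(1+\eta)\mathbb E\Psi_+-(1-\eta)\mathbb E\Psi_-.\tag{17}$$

*Lower envelope.* By (16), $\Psi_-\le C(\lambda/\ell)\log_+(1/(kq_X))$. Since $q_i\log_+(1/(kq_i))\le1/k$, the largest $k$ entries contribute at most $C\lambda/\ell$ to $\mathbb E\Psi_-$. The other entries contribute at most $(1-\delta)(1-F_k)$. For large $k$, (17) gives

$$f\ge F_k-1-C\lambda/\ell.$$

*Upper envelope.* We have $\Psi>0$ only when $q_X>1/k$, so $\mathbb E\Psi_+\le(1-\delta)F_k$.

Put $n_*=k\ell/\lambda^3$, which exceeds $k$ for large $k$. If $q_X<1/n_*$, then $\zeta\ge\zeta_*$, where

$$\zeta_*\sim\frac{1-\delta}{1+\delta}\frac{\lambda^2}\ell.$$

On this event, $(1-\eta)\Psi_-\ge r$ for a number $r\sim\kappa'\zeta_*$. To see this, use the expansion in (16) up to $\zeta=\sqrt{\zeta_*}$, and the lower bound in (16) beyond that point.

At most $n_*$ entries are at least $1/n_*$, so their total mass is at most $(n_*/k)F_k$. Since $rn_*/k=O(1/\lambda)$, (17) yields, for large $k$,

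$$f\le(1+\eta)(1-\delta)F_k-r\Big(1-\frac{n_*}kF_k\Big)\le F_k-r.$$

Combine the two envelopes with (14), and let the matching tolerance tend to zero. This gives $1-D_k\ge r-C\lambda/\ell$, and hence

$$\liminf_{k\to\infty}(1-D_k)\frac\ell{\lambda^2}\ge\frac{1-\delta}{1+\delta}\kappa'.$$

Let $\delta\downarrow0$ and take the supremum over $G_0$. This completes the proof of Theorem 4.2. □

## F THE QUARTER UNDER THE COMBINED REPORT

Lemma E.1 of Anonymous (2026) states that $0\le F_k(q)-\sum_i(q_i-\frac1{4k})_+\le1/4$ for every row. Hence $D_k^{\rm cls}\le1/4$. We prove the reverse inequality in the limit.

**A pair with equal pooled marginals.** Fix $j\ge2$, and put $p=j/(2j-1)$. Let $v=(j,1,\dots,1)/(2j-1)$, with $j-1$ ones, and define

$$\mu=\delta_{v\otimes u_j},\qquad \nu=p\,\delta_{u_{2j-1}}+(1-p)\delta_{u_{j(2j-1)}}.$$

Both pooled measures have mass $j$ at $1/(2j-1)$ and mass $j(j-1)$ at $1/(j(2j-1))$. Thus $m=\mu-\nu\in V_1$. With $n=\lfloor k/j\rfloor$, direct summation gives

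$$R_k(\mu\otimes u_n)\ge p,\qquad R_k(\nu\otimes u_n)\to p^2+(1-p)p/j.\tag{18}$$

**Tensor powers bound the certificate's effect.** For $k\ge2$, apply Lemma C.2 with $V=V_1$, $K=k$, and $\gamma=D_k^{\rm cls}+1/k\le1$. Write $\Phi(m')=\int[m']\rho^{-1}dw$. Using (8) in both directions shows that $|\Phi|\le2$ on every difference of laws in $V_1$. Applying this to $m\otimes q$, for all rows $q$, shows that $[m]w/(2\rho)$ is admissible.

For $r\ge1$, telescoping gives $\mu^{\otimes r}-\nu^{\otimes r}\in V_1$ and

$$[\mu^{\otimes r}-\nu^{\otimes r}]=r[m]P_r,\qquad P_r=\frac1r\sum_{i=0}^{r-1}[\mu]^i[\nu]^{r-1-i}.$$

Tensoring with $u_n$ and splitting $[m]=[m]P_r+[m](1-P_r)$, we obtain

$$|\Phi(m\otimes u_n)|\le\frac2r+2\Big\|\frac{1-P_r}\rho\Big\|_*\,\|\rho n^{-\rho}\|_*.\tag{19}$$

**The middle factor is finite.** Functions of the form $1+\rho g$, with $\|g\|_*<\infty$, are closed under products and convex combinations. They include the profile of every uniform row, by Lemma B.2. It remains to show that they include $[v]$.

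Use (2) with $\beta=(j-1)/j$ and $s=\log j$. Since $p(1+\beta)=1$,

$$[v]-1=p\beta(\phi_s-1)+p\sum_{i\ge2}\beta^ib_i(\theta)\phi_{is}.$$

For $i\ge2$, the polynomial $b_i/\rho$ has absolute coefficient sum $1/2$. The series divided by $\rho$ therefore has finite cost, by Lemma B.1. For the first term, direct integration gives

$$\frac{1-\phi_s}\rho=1+\theta+\theta^2+\theta^3-\phi_s+\int_0^\infty\phi_x\big(\mathbf 1\{x<s\}-(1+x)e^{-x}\big)\,dx.$$

The bracket is $O(x^2)$ at zero and decays exponentially at infinity. Lemmas B.1 and B.2 show that this expression also has finite cost.

**Taking limits.** The factor $\|(1-P_r)/\rho\|_*$ does not depend on $k$. By (4), the second term in (19) tends to zero as $k\to\infty$. Combining (8), (18), and (19) gives

$$\liminf_{k\to\infty}D_k^{\rm cls}\ge p(1-p)(1-1/j)-2/r.$$

Let $r\to\infty$ and then $j\to\infty$. Since $p\to1/2$, the right side tends to $1/4$, proving Theorem 4.3. □
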